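\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TC}{\mathcal{TC}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\St}{\mathcal{S}_h}
\newcommand{\Lo}{\mathcal{L}_h}
\newcommand{\hN}{\hat{N}}
\DeclareMathOperator{\dist}{dist}

\title{First-order coarse correlated equilibria via gradient ascent:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahunbay proved that players who run projected gradient ascent with common step sizes in a smooth game approximate both a stationary and a local coarse correlated equilibrium, against all differentiable test functions at once, if each action set has a smooth boundary or is an acute polyhedron. We give a short, self-contained proof. For both kinds of set the Lagrange multipliers of the projection are convex functions, and the error made by one projected step is paid for by the increase of a potential. A telescoping sum then replaces the analysis of how the iterates enter and leave the boundary.

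The argument also strengthens the theorem. For acute polyhedra, an exponential constant becomes twice the dimension and a condition number disappears. The time-average local guarantee holds for all closed convex action sets. A separate short argument extends the time-average stationary guarantee to all polyhedra.
\end{abstract}

\section{Introduction}

Which linear constraints does the distribution of play satisfy when a set $\hN$ of players in a smooth game follow their payoff gradients? Ahunbay \cite{Ahu} gives two for each differentiable function $h$ of their actions. Let $X_i$ be the action sets, $u_i$ the utilities, and $\Pi_{\TC_{X_i}(x_i)}$ the projection onto the tangent cone. Put
\[
\St(x) = \sum_{i\in\hN} \ip{\nabla_i h(x)}{\Pi_{\TC_{X_i}(x_i)}[\nabla_i u_i(x)]}, \qquad
\Lo(x) = \sum_{i\in\hN} \ip{\Pi_{\TC_{X_i}(x_i)}[\nabla_i h(x)]}{\nabla_i u_i(x)}.
\]
The main theorem of \cite{Ahu} says that the average of $\St$ over the play is nearly zero, and that the average of $\Lo$ is nearly non-positive. We revisit its proof for two reasons.

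\vspace{6pt}\noindent\textbf{The cost of projections.} Without constraints, the theorem is essentially the chain rule. With constraints, $\St$ and $\Lo$ are discontinuous at the boundary. The proof in \cite[Sections 3--4]{Ahu} deals with this through seventeen numbered statements, which follow the iterates as constraints bind and unbind.

\vspace{6pt}\noindent\textbf{The size of the constants.} For polyhedra that proof sums over pairs of faces. Its time-average bound for a normal-form game is therefore exponential in the number of actions.

\subsection{Our results \& contributions}

The setting is that of \cite{Ahu} and is recalled in Section \ref{sec:basics}. In brief, $x^t$ are the iterates and $x(\tau)$ is the curve obtained by projecting partial gradient steps. The constants $G_i$ and $L_i$ bound the norm and the Lipschitz modulus of $\nabla_i u_i$. We abbreviate
\[
G=\sum_{i\in\hN}G_i,\qquad \Sigma_T=\sum_{t=0}^{T-1}\eta_t,\qquad V_i=L_iG\,\Sigma_T,\qquad
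H_T=\sum_{t=0}^{T-1}\frac{h(x^{t+1})-h(x^t)}{\eta_t}.
\]

\begin{theorem}\label{thm:main}
Let the players in $\hN$ run projected gradient ascent with common step sizes $\eta_t>0$. Suppose that each of their action sets $X_i\subseteq\R^{D_i}$ is of one of the following types:
\begin{itemize}
\item[(i)] a convex set with $C^2$ boundary and principal curvatures at most $K_i$, in which case $\kappa_i=1$;
\item[(ii)] an acute polyhedron with $m_i$ inequalities, in which case $K_i=0$ and $\kappa_i=2\min\{m_i,D_i\}$.
\end{itemize}
Let $h:\times_{i\in\hN}X_i\to\R$ be differentiable with $\|\nabla h\|\le G_h$.
\begin{enumerate}
\item However the remaining players act,
\begin{equation}\label{eq:curve}
\max\left\{\Big|\int_0^T \St(x(\tau))\,d\tau-H_T\Big|,\ \int_0^T \Lo(x(\tau))\,d\tau-H_T\right\}
\le \frac{G_h}{2}\sum_{i\in\hN}\big(V_i+K_iG_i^2\Sigma_T\big).
\end{equation}
\item Suppose that $\hN=N$ and that $\nabla h$ has a concave modulus of continuity $L_h\omega$. Put
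\[
E_T=L_hG\sum_{t=0}^{T-1}\omega(G\eta_t/2),\qquad B_i=\kappa_i(G_i+V_i)+\tfrac12K_iG_i^2\Sigma_T.
\]
Then
\begin{align}
\Big|\sum_{t=0}^{T-1}\St(x^t)-H_T\Big| &\le E_T+G_h\sum_{i\in N}B_i,\label{eq:stat}\\
\sum_{t=0}^{T-1}\Lo(x^t)-H_T &\le E_T+G_h\sum_{i\in N}(2G_i+V_i).\label{eq:local}
\end{align}
Moreover, \eqref{eq:local} holds for arbitrary closed convex action sets.
\end{enumerate}
\end{theorem}

For example, if $h$ is bounded, $\nabla h$ is Lipschitz and $\eta_t=1/\sqrt T$, then $H_T$ and all right-hand sides are $O(\sqrt T)$.

Dividing by $T$ gives Theorem 1.1 of \cite{Ahu} with the same or smaller constants, once some slips in its printed statement are repaired. That statement omits the word ``acute'', a factor $G_h$ and a factor $1/T$. It also has $1/K_i$ for $K_i$ in one term, and understates the Taylor remainder when $\omega$ is non-linear and $G<2$. Appendix \ref{app} compares the two statements term by term.

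Theorem \ref{thm:main} improves on the original in two ways. The factor $\kappa_i\le2D_i$ replaces both $\sum_{d\le D_i}\binom{m_i}{d}$ and a condition number, and \eqref{eq:local} needs no regularity of the action sets. In Section \ref{sec:further}, which the proof does not use, we also extend \eqref{eq:stat} to polyhedra that are not acute, a case left open in \cite{Ahu}.

\subsection{Technical summary \& overview}

Consider one player, at the point $x$, with gradient $g$. For both types of action set, the vector that projection removes from $x+sg$ is a combination of outward normals whose coefficients are \emph{convex} in $s$. They are non-negative and start at zero, so they never decrease. One differentiation then identifies the velocity of the projected curve, and this yields \eqref{eq:curve}.

For \eqref{eq:stat} we must compare the step actually taken with the tangent cone projection of $g$. Up to curvature, the two differ only to the extent that the normal component of $g$ grows during the step. We measure this component by a potential: its norm in case (i), and the length of a polygonal path leading to it in case (ii). The potential is Lipschitz in $g$, and in self-play the total variation of $g$ is at most $V_i$, so the errors telescope.

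For \eqref{eq:local} we compare the regret at $x^t$ with the step that \emph{arrived} at $x^t$, rather than the step that leaves it. All boundary terms then have a favourable sign.

Section \ref{sec:reduction} reduces the theorem to two inequalities about a single step, and Section \ref{sec:sets} proves them for the two types of set. Only textbook facts about projections and curvature are assumed.

\subsection{Related work}

The two equilibrium notions, the interpolating curve and the reduction to a per-player ``binding loss'' are due to Ahunbay \cite{Ahu}, who built on Cai, Daskalakis, Luo, Wei and Zheng \cite{CDLWZ24}. The intuition that binding losses should be charged to changes in the gradient is also his \cite[Example 2]{Ahu}. Our contribution is to do this charging with potentials.

Short proofs are known when the deviation is feasible or $\nabla h$ is tangent to the action set \cite{AB25,CDLWZ25,SFJ26}, and that case has been applied to auctions \cite{AZL26}. Those guarantees hold against an adversary, whereas \eqref{eq:stat} and \eqref{eq:local} do not \cite[Example 1]{Ahu}. We know of no proof of the full theorem besides the original. From \cite{AB25,CDLWZ25} we borrow, in proving \eqref{eq:local}, the idea of pairing the projection residual with a tangent vector at the next iterate.

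Other ingredients come from optimisation. Lemma \ref{lem:least} is a form of the least element property of complementarity problems whose matrix has non-positive off-diagonal entries \cite{CV72}, and the resulting monotonicity along rays goes back to Cottle \cite{Cot72}. Projection curves on polytopes are studied in \cite{MGP20}, which treats the cube and the simplex. Calamai and Mor\'e \cite{CM87} compare a projected step with the tangent cone projection at its endpoint. The norm of the tangent cone projection, which we use in Section \ref{sec:further}, serves as a potential in \cite{COZ22}.

\section{Smooth Games \& First-Order Equilibria}\label{sec:basics}

Let $N$ be a finite set of players and $\hN\subseteq N$. Each $i\in\hN$ has a closed convex action set $X_i\subseteq\R^{D_i}$. As in \cite{Ahu}, we take $X_i$ to have non-empty interior, so a set such as the simplex is regarded as a subset of its affine hull. A polyhedron $\{x: \ip{a_j}{x}\le b_j,\ 1\le j\le m\}$ with unit vectors $a_j$ is \textbf{acute} if $\ip{a_j}{a_k}\le0$ for all $j\ne k$. Cubes and simplices are acute.

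For $i\in\hN$ we assume that $\|\nabla_iu_i\|\le G_i$, and that $\|\nabla_iu_i(x)-\nabla_iu_i(x')\|\le L_i\|x-x'\|$ whenever $x$ and $x'$ agree outside $\hN$. Write $g_i^t=\nabla_iu_i(x^t)$. \textbf{Projected gradient ascent} and its interpolating curve are given, for $i\in\hN$, by
\[
x_i^{t+1}=\Pi_{X_i}[x_i^t+\eta_tg_i^t],\qquad x_i(t+\theta)=\Pi_{X_i}[x_i^t+\theta\eta_tg_i^t]\quad(0\le\theta<1).
\]
A player $j\notin\hN$ chooses $x_j^t$ freely, and $x_j(t+\theta)=x_j^t$. A distribution of play is an approximate \textbf{stationary} coarse correlated equilibrium if $|\mathbb{E}\,\St|$ is small for each test function $h$. It is an approximate \textbf{local} one if $\mathbb{E}\,\Lo$ has a small upper bound.

Now let $Y\subseteq\R^d$ be a single closed convex set. Denote its tangent and normal cones at $x$ by $\TC(x)$ and $\NC(x)$, and put
\[
v(x,g)=\Pi_{\TC(x)}[g],\qquad n(x,g)=\Pi_{\NC(x)}[g].
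\]
We use three standard facts.
\begin{itemize}
\item Projections onto closed convex sets are $1$-Lipschitz, and $z-\Pi_Y[z]\in\NC(\Pi_Y[z])$.
\item (Moreau's decomposition.) The sum $g=v(x,g)+n(x,g)$ is the unique way to write $g$ as a sum of two orthogonal vectors from $\TC(x)$ and $\NC(x)$.
\item If a curve $y$ in $Y$ has a two-sided derivative at $s$, then $\pm y'(s)\in\TC(y(s))$. Hence $y'(s)$ is orthogonal to $\NC(y(s))$.
\end{itemize}
A \textbf{step} is specified by $x\in Y$, $g\in\R^d$ and $\eta>0$. Its arc, endpoint, mean velocity and residual are
\[
y(s)=\Pi_Y[x+sg],\qquad x^+=y(\eta),\qquad w=\frac{x^+-x}{\eta},\qquad r=g-w.
\]
The arc is $\|g\|$-Lipschitz, so $\|w\|\le\|g\|$ and $w$ is the average of $y'$ over $[0,\eta]$. Also,
\begin{equation}\label{eq:cones}
w\in\TC(x),\qquad -w\in\TC(x^+),\qquad r\in\NC(x^+).
\end{equation}

\section{Reducing the Equilibrium Guarantees to a Single Step}\label{sec:reduction}

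We first isolate what is needed of an action set.

\begin{definition}
The set $Y$ is \textbf{$(K,\kappa)$-regular} if there is a potential $\Psi:Y\times\R^d\to\R_+$, which vanishes at $g=0$ and is $\kappa$-Lipschitz in $g$, such that every step satisfies
\begin{align}
\|v(y(s),g)-y'(s)\|&\le Ks\|g\|^2\quad\text{for almost every }s>0,\tag{A}\label{eq:A}\\
\|v(x,g)-w\|&\le\Psi(x^+,g)-\Psi(x,g)+\tfrac12K\eta\|g\|^2.\tag{B}\label{eq:B}
\end{align}
\end{definition}

Both local guarantees will come from the next lemma, which holds for any closed convex set.

\begin{lemma}\label{lem:local}
If $-w\in\TC(x)$, then for all $p,g\in\R^d$ and all $r\in\NC(x)$,
\[
\ip{v(x,p)}{g}\le\ip{p}{w}+\|p\|\,\|g-w-r\|.
\]
\end{lemma}

\begin{proof}
The left side equals $\ip{p}{w}+\ip{v(x,p)}{g-w-r}+\ip{v(x,p)}{r}+\ip{n(x,p)}{-w}$. Each of the last two terms pairs a tangent vector with a normal vector, so is non-positive.
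\end{proof}

\begin{proposition}\label{prop:reduction}
In the respective settings of Theorem \ref{thm:main}, inequalities \eqref{eq:curve} and \eqref{eq:stat} hold whenever each $X_i$ is $(K_i,\kappa_i)$-regular, and \eqref{eq:local} holds for all closed convex $X_i$.
\end{proposition}

\begin{proof}
\emph{The curve.} Fix $t$, and let $y_i$ be the arc of player $i$'s step in round $t$. For $\tau=t+\theta$ write $y_i'=y_i'(\theta\eta_t)$. As $h$ is Lipschitz, the chain rule gives
\begin{equation}\label{eq:chain}
\frac{h(x^{t+1})-h(x^t)}{\eta_t}=\int_0^1\sum_{i\in\hN}\ip{\nabla_ih(x(\tau))}{y_i'}\,d\theta.
\end{equation}
The vector $g_i=\nabla_iu_i(x(\tau))$ is within $\theta\eta_tL_iG$ of $g_i^t$. So by \eqref{eq:A}, for almost every $\theta$,
\[
\|v(x_i(\tau),g_i)-y_i'\|\le\theta\eta_t\,(L_iG+K_iG_i^2).
\]
Hence $\St(x(\tau))$ differs from the integrand of \eqref{eq:chain} by at most $\theta\eta_tG_h\sum_i(L_iG+K_iG_i^2)$. By Lemma \ref{lem:local} with $w=y_i'$ and $r=n(x_i(\tau),g_i)$, the quantity $\Lo(x(\tau))$ exceeds that integrand by at most the same amount. Integrating over $\theta$ and summing over $t$ gives \eqref{eq:curve}.

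\emph{Time averages.} Now let $\hN=N$ and $w^t=(x^{t+1}-x^t)/\eta_t$. Then $\|w^t\|\le G$, and therefore $\sum_{t<T}\|g_i^{t+1}-g_i^t\|\le V_i$. Integrate $\nabla h$ along the segment from $x^t$ to $x^{t+1}$. For either endpoint $z$ of the segment, Jensen's inequality gives
\begin{equation}\label{eq:taylor}
\Big|\frac{h(x^{t+1})-h(x^t)}{\eta_t}-\ip{\nabla h(z)}{w^t}\Big|\le L_hG\int_0^1\omega(\theta G\eta_t)\,d\theta\le L_hG\,\omega(G\eta_t/2).
\end{equation}
Taking $z=x^t$, we see that \eqref{eq:stat} follows from the bounds
\begin{equation}\label{eq:binding}
\sum_{t=0}^{T-1}\|v(x_i^t,g_i^t)-w_i^t\|\le B_i.
\end{equation}
These follow by summing \eqref{eq:B}, since
\[
\sum_{t=0}^{T-1}\big[\Psi_i(x_i^{t+1},g_i^t)-\Psi_i(x_i^t,g_i^t)\big]\le\Psi_i(x_i^T,g_i^T)+\kappa_i\sum_{t=0}^{T-1}\|g_i^{t+1}-g_i^t\|\le\kappa_i(G_i+V_i).
\]

For \eqref{eq:local}, apply Lemma \ref{lem:local} at $x_i^{t+1}$ with $w=w_i^t$ and $r=g_i^t-w_i^t$, as \eqref{eq:cones} allows. This gives
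\[
\Lo(x^{t+1})\le\ip{\nabla h(x^{t+1})}{w^t}+G_h\sum_{i\in N}\|g_i^{t+1}-g_i^t\|.
\]
Sum over $0\le t\le T-2$, add the trivial bound $\Lo(x^0)\le\ip{\nabla h(x^T)}{w^{T-1}}+2G_hG$, and use \eqref{eq:taylor} with $z=x^{t+1}$.
\end{proof}

\section{Potentials for Well-Behaved Action Sets}\label{sec:sets}

\subsection{Convex sets of smooth boundary}

Here the projection has a single multiplier, the distance to the set.

\begin{proposition}\label{prop:smooth}
If $Y$ has a $C^2$ boundary with principal curvatures at most $K$, then it is $(K,1)$-regular, with $\Psi(x,g)=\|n(x,g)\|$.
\end{proposition}

\begin{proof}
Clearly $\Psi$ vanishes at $g=0$ and is $1$-Lipschitz in $g$. At a boundary point $z$, the normal cone is the ray through the outward unit normal $a(z)$. The differential of $a$ is self-adjoint on the tangent space, with eigenvalues in $[0,K]$.

The function $\lambda(s)=\dist(x+sg,Y)$ is convex with $0\le\lambda(s)\le s\|g\|$, so $\lambda'(s)\ge\lambda(s)/s\ge0$. Inside the interval where $\lambda=0$ we have $y'=g=v(y,g)$. Elsewhere $x+sg=y+\lambda a$, where $a=a(y(s))$. Differentiating in $s$, almost everywhere
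\[
g=y'+\lambda a'+\lambda'a,\qquad y',a'\perp a,\qquad \ip{y'}{a'}\ge0,\qquad\|a'\|\le K\|y'\|.
\]
Since $\lambda'\ge0$, we get $v(y,g)=y'+\lambda a'$, and \eqref{eq:A} follows. We also get
\begin{equation}\label{eq:amgm}
\|g\|^2\ge\|y'\|^2+(\lambda')^2\ge2\lambda'\|y'\|.
\end{equation}

For \eqref{eq:B}, write $n=n(x,g)$, so that $v(x,g)-w=r-n$. We have $\|r\|\le\Psi(x^+,g)$, because if $r\ne0$ then $\|r\|=\ip{a(x^+)}{g-w}\le\ip{a(x^+)}{g}$ by \eqref{eq:cones}. This settles the case $n=0$.

If $n\ne0$, the supporting half-space at $x$ gives $\lambda(s)\ge s\|n\|$. So the whole arc lies on the boundary, $\lambda'\ge\|n\|$, and $\|r\|=\lambda(\eta)/\eta\ge\|n\|$. As $r=\|r\|a(x^+)$ and $n=\|n\|a(x)$,
\[
\|r-n\|\le\|r\|-\|n\|+\|n\|\,\|a(x^+)-a(x)\|\le\Psi(x^+,g)-\Psi(x,g)+K\int_0^\eta\lambda'\|y'\|\,ds.
\]
By \eqref{eq:amgm}, the last term is at most $\frac12K\eta\|g\|^2$.
\end{proof}

\subsection{Acute polyhedra}

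Let $Y=\{x\in\R^d:Ax\le b\}$ be acute, with rows $a_1,\dots,a_m$ and an interior point $x^\circ$. Let $I(x)$ be the set of constraints that are tight at $x$, so that $\NC(x)$ is the cone generated by $\{a_j:j\in I(x)\}$. Inequalities and positive parts of vectors are taken coordinatewise. Acuteness enters only through the following comparison.

\begin{lemma}\label{lem:least}
Let $z\in\R^d$ and $\lambda,\mu\in\R^m_+$. Suppose that $z-A^\top\lambda\in Y$, and that $\ip{a_j}{z-A^\top\mu}=b_j$ whenever $\mu_j>0$. Then $\mu\le\lambda$.
\end{lemma}

\begin{proof}
Let $\delta=(\mu-\lambda)_+$. Its support is disjoint from that of $(\lambda-\mu)_+$, so acuteness gives $\ip{A^\top\delta}{A^\top(\lambda-\mu)_+}\le0$. Since $\delta_j>0$ implies $\mu_j>0$,
\[
\|A^\top\delta\|^2\le\ip{A^\top\delta}{A^\top(\mu-\lambda)}=\sum_j\delta_j\big(\ip{a_j}{z-A^\top\lambda}-b_j\big)\le0.
\]
Thus $0=\ip{A^\top\delta}{z-A^\top\mu-x^\circ}=\sum_j\delta_j(b_j-\ip{a_j}{x^\circ})$. As $Ax^\circ<b$, this forces $\delta=0$.
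\end{proof}

For each $z$ we can write $\Pi_Y[z]=z-A^\top\lambda(z)$, with a multiplier $\lambda(z)\ge0$ supported in $I(\Pi_Y[z])$. By the lemma, $\lambda(z)$ is the least element of $\{\lambda\ge0:z-A^\top\lambda\in Y\}$. In particular it is unique and vanishes on $Y$. Each of its coordinates is a convex function of $z$, because the pairs $(z,\lambda)$ with $\lambda\ge0$ and $z-A^\top\lambda\in Y$ form a convex set.

Uniqueness also shows that the normals tight at $x$ are linearly independent. Indeed, if $A^\top c=0$ with $c$ supported in $I(x)$, then $c_+$ and $(-c)_+$ are both multipliers of $x+A^\top c_+$, so $c=0$. Hence $|I(x)|\le\min\{m,d\}$.

For a set $S$ of constraints, let $n_S(g)$ be the projection of $g$ onto the cone generated by $\{a_j:j\in S\}$. Thus $n_\emptyset(g)=0$ and $n_{I(x)}(g)=n(x,g)$. Our potential is the greatest length of a path between these two points along which constraints are only added:
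\[
\Psi(x,g)=\max\Big\{\sum_{k=1}^q\|n_{S_k}(g)-n_{S_{k-1}}(g)\|\ :\ \emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_q=I(x)\Big\}.
\]

\begin{proposition}\label{prop:acute}
With this potential, $Y$ is $(0,2\min\{m,d\})$-regular.
\end{proposition}

\begin{proof}
Clearly $\Psi(x,0)=0$. A chain has at most $|I(x)|$ strict inclusions, and each contributes a term that is $2$-Lipschitz in $g$. This gives the Lipschitz constant.

Fix a step, write $\lambda(s)=\lambda(x+sg)$, and let $J(s)$ be its support. Each $\lambda_j(s)$ is convex, non-negative and zero at $s=0$, hence non-decreasing for $s\ge0$. Differentiating $x+sg=y(s)+A^\top\lambda(s)$ gives, for almost every $s>0$,
\[
g=y'(s)+A^\top\lambda'(s).
\]
Here $\lambda'(s)\ge0$, and $\lambda_j'(s)=0$ whenever $\lambda_j(s)=0$. So $A^\top\lambda'(s)$ lies in the cone generated by $J(s)$, which is contained in $\NC(y(s))$. As $y'(s)$ is tangent and orthogonal to $\NC(y(s))$, the display is Moreau's decomposition of $g$. Therefore
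\begin{equation}\label{eq:velocity}
y'(s)=v(y(s),g)=g-n_{J(s)}(g),
\end{equation}
which proves \eqref{eq:A}.

Fix such an $s\in(0,\eta)$ and put $J=J(s)$. Note that $J\subseteq J(\eta)\subseteq I(x^+)$. We claim that
\begin{equation}\label{eq:restrict}
n_S(g)=n_{S\cap J}(g)\qquad\text{for every }S\subseteq I(x).
\end{equation}
Write $n_S(g)=A^\top\mu$, where $\mu$ minimises $\|g-A^\top\mu\|$ among non-negative vectors supported in $S$. If $\mu_j>0$ then $\ip{a_j}{g-A^\top\mu}=0$, and so $\ip{a_j}{x+sg-A^\top(s\mu)}=b_j$. Lemma \ref{lem:least} gives $s\mu\le\lambda(s)$. Hence $\mu$ is supported in $S\cap J$, which proves the claim.

Now take a chain $(S_k)$ attaining $\Psi(x,g)$, and form the chain
\[
S_0\cap J\subseteq\dots\subseteq S_q\cap J\subseteq J\subseteq I(x^+).
\]
By \eqref{eq:restrict}, its first $q$ links have total length $\Psi(x,g)$ and end at $n(x,g)$. By \eqref{eq:velocity}, the next link has length $\|n_J(g)-n(x,g)\|=\|v(x,g)-y'(s)\|$. Thus
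\[
\|v(x,g)-y'(s)\|\le\Psi(x^+,g)-\Psi(x,g).
\]
Averaging over $s\in(0,\eta)$ gives \eqref{eq:B}.
\end{proof}

Propositions \ref{prop:reduction}, \ref{prop:smooth} and \ref{prop:acute} together prove Theorem \ref{thm:main}.

\section{Further Directions \& Extensions}\label{sec:further}

\subsubsection*{General polyhedra}

Inequality \eqref{eq:curve} fails without acuteness (see Appendix \ref{app}), and \eqref{eq:local} does not need it. The remaining inequality survives with a larger constant. Like the face-transition argument of \cite{Ahu}, the proof considers returns to a face.

\begin{proposition}\label{prop:general}
In \eqref{eq:stat}, any $X_i$ may be an arbitrary polyhedron with $M_i$ non-empty faces (itself included), if we set $B_i=M_i(G_i+\sqrt{M_i}\,V_i)$.
\end{proposition}

\begin{proof}
It suffices to prove \eqref{eq:binding}. Consider a step in any closed convex set, and any vector $\bar g$. By \eqref{eq:cones} we have $\ip{w}{\bar g}\le\ip{w}{v(x,\bar g)}$ and $\ip{w}{g}\ge\|w\|^2$. We also have $\|v(x^+,\bar g)\|=\dist(\bar g,\NC(x^+))\le\|\bar g-g+w\|$. Squaring the last inequality and inserting the first two,
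\begin{equation}\label{eq:energy}
\|v(x^+,\bar g)\|^2\le\|v(x,\bar g)\|^2-\|v(x,\bar g)-w\|^2+\|\bar g-g\|^2.
\end{equation}
Let $\ell_t=\|v(x_i^t,g_i^t)-w_i^t\|$. Taking $\bar g=g$ shows that $\ell_t\le G_i$.

Suppose that $x_i^t$ and $x_i^{t'}$, with $t<t'$, lie in the relative interior of the same face. Let $\delta=\sum_{k=t}^{t'-1}\|g_i^{k+1}-g_i^k\|$ and $f_k=\|v(x_i^k,g_i^t)\|^2$. The sequence $f_k$ takes at most $M_i$ values, and $f_{t'}=f_t$. By \eqref{eq:energy}, $f_{t+1}\le f_t-\ell_t^2$, and $f_{k+1}\le f_k+\delta^2$ for $t<k<t'$. The running maximum of $f_{t+1},\dots,f_{t'}$ thus rises fewer than $M_i$ times, each time by at most $\delta^2$. Hence $\ell_t\le\sqrt{M_i}\,\delta$.

Apply this to consecutive visits to one face, and use $\ell_t\le G_i$ for the last visit. Each face then contributes at most $G_i+\sqrt{M_i}\,V_i$ to $\sum_t\ell_t$.
\end{proof}

\subsubsection*{General convex sets}

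For any closed convex $X_i$, summing \eqref{eq:energy} with $\bar g=g$ gives $\sum_t\ell_t^2\le G_i^2+2G_iV_i$. So \eqref{eq:stat} always holds with $B_i=\sqrt{T(G_i^2+2G_iV_i)}$. With $\eta_t=1/\sqrt T$, this contributes an average error of $O(T^{-1/4})$. We leave the following question open.
\begin{center}
\emph{Is the rate $T^{-1/4}$ optimal for stationary equilibria on general convex action sets?}
\end{center}

\begin{thebibliography}{CDL+25}

\bibitem[AB25]{AB25} M.~\c{S}. Ahunbay and M.~Bichler. Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. 2025.

\bibitem[Ahu24]{Ahu} M.~\c{S}. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174. Numbering refers to the revised version whose main result is Theorem 1.1.

\bibitem[AZL26]{AZL26} M.~\c{S}. Ahunbay, W.~Zheng and T.~Lin. Gradient dynamics in first-price auctions: iterative strategy elimination via cubic potentials. arXiv:2606.05108, 2026.

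\bibitem[CDL+24]{CDLWZ24} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei and W.~Zheng. On tractable $\Phi$-equilibria in non-concave games. In \emph{NeurIPS}, 2024.

\bibitem[CDL+25]{CDLWZ25} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei and W.~Zheng. Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. arXiv:2511.01852, 2025.

\bibitem[CM87]{CM87} P.~H. Calamai and J.~J. Mor\'e. Projected gradient methods for linearly constrained problems. \emph{Mathematical Programming}, 39:93--116, 1987.

\bibitem[Cot72]{Cot72} R.~W. Cottle. Monotone solutions of the parametric linear complementarity problem. \emph{Mathematical Programming}, 3:210--224, 1972.

\bibitem[COZ22]{COZ22} Y.~Cai, A.~Oikonomou and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. In \emph{NeurIPS}, 2022.

\bibitem[CV72]{CV72} R.~W. Cottle and A.~F. Veinott, Jr. Polyhedral sets having a least element. \emph{Mathematical Programming}, 3:238--249, 1972.

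\bibitem[MGP20]{MGP20} H.~Mortagy, S.~Gupta and S.~Pokutta. Walking in the shadow: a new perspective on descent directions for constrained minimization. In \emph{NeurIPS}, 2020. arXiv:2006.08426.

\bibitem[SFJ26]{SFJ26} A.~Soleymani, G.~Farina and P.~Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

\end{thebibliography}

\appendix

\section{Comparison with the Original Statement}\label{app}

To recover \cite[Theorem 1.1]{Ahu} from Theorem \ref{thm:main}, divide by $T$ and use $|H_T|\le\sum_t|h(x^{t+1})-h(x^t)|/\eta_t$.

Inequality \eqref{eq:curve} then gives part 1 exactly. In the notation used there, $R_{it}=K_iG_i^2\eta_t^2/2$ in case (i) and $R_{it}=0$ in case (ii).

In part 2, the constant for case (ii) is
\[
B_{i+}^T=\Big(\sum_{d=0}^{D_i}\binom{m_i}{d}\Big)\Big(G_i+\frac{V_i}{\nu(X_i)}\Big).
\]
Here $0<\nu(X_i)\le1$, since $\nu(X_i)$ is an inner product of unit vectors. With $k=\min\{m_i,D_i\}$, the binomial sum is at least $2^k\ge2k=\kappa_i$. Hence $B_i\le B_{i+}^T$. In case (i) we have $B_i=B_{i+}^T$, subject to the last item below. The local constant of \cite{Ahu} is $B_{i+}^T+G_i+V_i$, which is at least our $2G_i+V_i$.

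The repairs to the printed statement are as follows.

\vspace{6pt}\noindent\textbf{Acuteness.} Case (ii) is printed for ``a polyhedron'', but its proof and the definition of $\nu$ assume acuteness \cite[Section 4.2]{Ahu}. Part 1 is false otherwise. Take one player with action set $\{(p,q):q\le0,\ p+q\le0\}$, utility $2p+q$ and test function $h=q$. Let $x^0=(-1,0)$ and $T=\eta_0=1$. The curve follows the edge $q=0$, reaches the origin at $\tau=1/2$, and stays there until $\tau=1$. At the origin the tangent cone projection of $(2,1)$ is $(1/2,-1/2)$. So $\int_0^1\St\,d\tau=-1/4$, while the printed bound on its absolute value is $0$. For part 2 on such polyhedra, see Proposition \ref{prop:general}.

\vspace{6pt}\noindent\textbf{Missing factors.} The first sum in the printed stationary bound of part 2 lacks a factor $1/T$, and restoring it only strengthens the claim. The boundary terms of part 2 lack the factor $G_h$ that they carry in \cite[Proposition 3.5]{Ahu}. This factor is necessary. On $(-\infty,0]$ take $u=x$, $h=cx$, $x^0=-1/2$ and $T=\eta_0=1$. The printed bounds would give $c\le c/2+O(1)$ as $c\to\infty$.

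\vspace{6pt}\noindent\textbf{The Taylor remainder.} The printed remainder per round is $\frac12L_hG^2\omega(\eta_t)$, and ours is $L_hG\,\omega(G\eta_t/2)$. They are equal when $\omega$ is linear, and by concavity ours is no larger when $G\ge2$. Outside these cases the printed bound can fail. On $\R_+$ take $u=x/2$, $x^0=0$, $\eta_t=1$ and $h=\sin(4\pi x)/(4\pi)$, with $L_h=1$ and $\omega(s)=s+\min\{2,4\pi s\}$. Then $h(x^t)=0$ and $\Lo(x^t)=1/2$ for all $t$, while the printed bound on the average is $3/8+O(1/T)$.

\vspace{6pt}\noindent\textbf{Curvature \& radius.} In case (i), the printed $B_{i+}^T$ has $G_i^2/(2K_i)$ where we have $K_iG_i^2/2$. That term is derived in \cite[Lemma 4.4]{Ahu} from an inscribed ball of \emph{radius} $K_i$, whereas curvature at most $K_i$ provides radius $1/K_i$. With the correct radius the two terms coincide.

We do not claim the uncorrected formula for $K_i>1$, but it does hold up to a factor $3$, because curvature can be removed from \eqref{eq:stat} altogether. In both cases (i) and (ii),
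\[
\|v(x^+,g)-w\|\le\Psi(x^+,g)-\Psi(x,g).
\]
In Proposition \ref{prop:smooth}, the left side equals $\Psi(x^+,g)-\|r\|$, and $\|r\|\ge\Psi(x,g)$. In Proposition \ref{prop:acute}, the last link of the chain has length $\|v(x^+,g)-y'(s)\|$, and we average over $s$. Now telescope as before and use \eqref{eq:taylor} with $z=x^{t+1}$ to estimate $\sum_{t=1}^T\St(x^t)$. Shifting the index back costs at most $2G_hG$. This proves \eqref{eq:stat} with every $B_i$ replaced by $\kappa_i(G_i+V_i)+2G_i+V_i$, which is $3G_i+2V_i$ in case (i).

\end{document}
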